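# Target Noise Recovers the Population Hessian of a ReLU Network Only One Example at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrated target noise turns aggregate mini-batch gradients into an unbiased estimate of the Generalised Gauss–Newton (GGN) matrix. Jamshidi et al. (2026b) state that, for ReLU networks, it also recovers the diagonal blocks of the population Hessian. We determine how far this can be made true. These blocks contain an integral over the kinks of the network, which the GGN misses. Consider data of Hölder smoothness $s$ and a generic ReLU network whose output varies along one of its kinks. We prove that every method using $K$ target-perturbed gradients of $N$ examples has error $\Omega((K\log^3N)^{-s/(2s+1)})$, even if the gradients are exact and the targets are chosen adaptively. The logarithm disappears if the targets of each batch are fixed before its gradients are seen. A calibrated one-hot noise attains the rate $K^{-s/(2s+1)}$, so a backward pass over a whole batch is worth essentially one example. In contrast, Rademacher noise needs a number of batches superpolynomial in the batch size, however its gradients are processed.

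## 1 Introduction

Second-order methods need the curvature of the loss, but many training pipelines expose only gradients averaged over a mini-batch. One can still change the targets and watch how the gradient responds. Jamshidi et al. (2026a) used this idea in linear regression. Jamshidi et al. (2026b) extended it to non-linear models with the *Calibrated Noisy Gradient Covariance* (CNGC), an estimator of the GGN, and proved that scaled Rademacher noise is the best independent noise for it. They also state that CNGC recovers the diagonal blocks of the population Hessian of a ReLU network.

The last statement needs a correction. For a single example, a ReLU network is locally affine in the parameters of each layer. However, a step of size $t$ moves a fraction of order $t$ of the population across a kink, and the gradient of each such example jumps. This adds a term of the same order as the GGN, determined by the data distribution exactly at the kinks.

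We ask whether *any* perturbation of the targets can recover this term, and at what cost. There is reason to hope that large batches help. A large batch contains many examples close to a kink, every gradient involves all of them, and an adaptive method might locate them as in group testing. Gradients at two nearby *weights* do average over the whole batch.

We show that perturbing the *targets* cannot do the same. Up to logarithmic factors, the best use of a backward pass is to isolate one example and ignore the others.

**Contributions.** First, we give a counterexample to the population statement above and write down the missing term. Second, as our main result, we prove a minimax lower bound for all target perturbations, including fully adaptive ones. Third, we attain the bound with a noise that has the same covariance as in CNGC. The match is up to constants when targets are fixed batch by batch, and up to logarithms in general. Finally, we show that Rademacher noise is far from optimal for this task, and that weight perturbations escape the lower bound.

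## 2 Related work

**Curvature of ReLU networks.** On a finite sample, the diagonal Hessian blocks equal the GGN blocks (Botev et al., 2017). That kinks add curvature in expectation is known. It is visible in the Gaussian formulas of Safran and Shamir (2018), and Dauphin et al. (2024) and Duersch et al. (2024) study curvature that pointwise Hessians miss. In statistics, Hessians of non-smooth criteria are written as surface integrals (Kim and Pollard, 1990), and are estimated by kernels (Powell, 1991) or finite differences (Hong et al., 2015). Our Hessian formula and upper bounds adapt these ideas. They also use the fact that a single-example gradient reveals its input (Phong et al., 2018). Our main contribution is the lower bound.

**Estimation from linear measurements.** From $N$ fully observed examples, the minimax rate for a density at a point is $N^{-s/(2s+1)}$ (Farrell, 1972; Tsybakov, 2009). We show that $N$ must be replaced by the number of gradients. Linton and Whang (2002) and Meister (2007) estimate densities from group totals, where slow rates are known. Our result on Rademacher noise is in that spirit, whereas our main theorem covers all choices of weights.

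Lower bounds for adaptive sensing (Arias-Castro et al., 2013; Price and Woodruff, 2013; Castro, 2014) rely on Gaussian noise in the measurements or the signal. Our measurements are exact, and the quantity of interest sits at the edge of the support of a non-Gaussian variable. We borrow the stopped change of measure from that literature and from bandit theory (Kaufmann et al., 2016). Girish et al. (2023) use related Gaussian martingales to control quadratic statistics under adaptive protocols.

## 3 Theory and definitions

### 3.1 Definitions

Let $f_w:\mathbb R^m\to\mathbb R$, $m\ge2$, be a fully connected ReLU network of any depth, with a bias in each hidden unit. The parameter $w\in\mathbb R^d$ is fixed. As in Jamshidi et al. (2026b), the loss is $\ell(f,y)=A(f)-yf$. We assume $A\in C^3$ and $A''>0$, which covers the squared and logistic losses. Write
$$
J_w=\nabla_wf_w,\qquad \mathcal L(w)=\mathbb E\,\ell(f_w(x),y),\qquad G=\mathbb E\big[A''(f_w)J_wJ_w^\top\big].
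$$
The population Hessian $H$ is the symmetric matrix in the second-order Taylor expansion of $\mathcal L$ at $w$. The subscript $jj$ denotes the block of the weights and biases of layer $j$.

**Data.** Inputs lie in $\mathcal X=[-1,1]^m$ and labels in $[0,1]$. Let $p$ be the density of $x$, and let $q(x)=p(x)\,\mathbb E[y\mid x]$. For $s>0$, the class $\mathcal P(s,R)$ contains the distributions for which $p$ and $q$, extended by zero to $\mathbb R^m$, are $s$-Hölder with constant $R$. That is, their derivatives up to order $\lceil s\rceil-1$ are bounded by $R$, and the highest ones are Hölder with exponent $s-\lceil s\rceil+1$ and constant $R$.

**Kinks.** Let $z_k(x)$ be the pre-activation of hidden unit $k$, and let $\gamma_k(x)$ be the derivative of the output with respect to its post-activation. We assume throughout that $w$ is *regular*: every set $\{z_k=0\}$ has dimension at most $m-1$, and any two of them meet in dimension at most $m-2$. Almost every $w$ is regular (Appendix A.1).

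Near an interior point of $\mathcal X$ at which only $z_k$ vanishes, we have $f_w=f_0+\gamma_k\,\mathrm{ReLU}(z_k)$ with $f_0$ and $z_k$ affine. We call the point an *oblique kink* if $\gamma_k\ne0$ and $\nabla_xf_0,\nabla_xz_k$ are linearly independent. The latter condition means that the output varies along the kink. For example, $\mathrm{ReLU}(x_1)+\mathrm{ReLU}(x_2)$ has an oblique kink at $(0,1/2)$.

**Schemes.** A *scheme* knows the architecture and $w$. It draws i.i.d. batches of size $n$, with at most $N\ge3$ examples in total, and sees every output and label. In a *pass*, it chooses a batch and any targets $\tilde y\in\mathbb R^n$, and receives
$$
\boxed{\;\tilde g=\frac1n\sum_{i=1}^n\big(A'(f_w(x_i))-\tilde y_i\big)J_w(x_i).\;}\tag{1}
$$
It may be randomised and adaptive, may revisit batches, and has unlimited computation.

A scheme is *batchwise* if it visits the batches in order and fixes all target vectors for a batch before seeing any gradient of that batch. These vectors, and their number, may depend on all outputs, all labels and the earlier gradients. Both versions of CNGC are batchwise.

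The *risk* of a scheme is
$$
\mathcal E=\sup_{\mathcal P(s,R)}\mathbb E\max_j\|\widehat H_{jj}-H_{jj}\|_{\rm op}.
$$
Constants $c,C>0$ may depend on the network, $A$, $s$ and $R$. They never depend on $n$, $N$ or the number of passes.

### 3.2 The population Hessian has a kink term

**Proposition 3.1.** *For every distribution in $\mathcal P(s,R)$, the Hessian exists and $H_{jj}=G_{jj}+\Gamma_{jj}$, where*
$$
\boxed{\;\Gamma=\sum_k\int_{\{z_k=0\}}\big(A'(f_w)\,p-q\big)\,\Omega_k\,dS,\qquad \Omega_k=\gamma_k\,\frac{\nabla_wz_k\,\nabla_wz_k^\top}{\|\nabla_xz_k\|}.\;}\tag{2}
$$

Here $dS$ is surface measure. All proofs are in Appendix A.

**Why does the GGN not suffice?** Take $f=\mathrm{ReLU}(x_1+tx_2)$ with $x\sim\mathcal N(0,I_2)$, $y\equiv2$ and $A(f)=f^2/2$. This fits the setting of Proposition 3.2 of Jamshidi et al. (2026b): at $t=0$, all pre-activations are non-zero once a null line is removed from the sample space. We have
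$$
\mathcal L(t)=\frac{1+t^2}4-\sqrt{\frac{2(1+t^2)}\pi},\qquad \mathcal L''(0)=\frac12-\sqrt{\frac2\pi}<0,
$$
while the corresponding GGN entry is $1/2$. The population part of that proposition therefore fails, even in sign. Its proof exchanges the Hessian with the expectation, although the radius of local linearity depends on $x$. Its batch part, and the results of that paper on the GGN, are unaffected.

### 3.3 A backward pass is worth one example

**Theorem 3.2 (Lower bound).** *Suppose that the network has an oblique kink, and let $s>0$. There are $R_0,c>0$ such that, for $R\ge R_0$ and every batch size, every scheme with at most $K\ge1$ passes satisfies*
$$
\boxed{\;\mathcal E\ge c\,(K\log^3N)^{-s/(2s+1)}.\;}\tag{3}
$$
*Every batchwise scheme satisfies $\mathcal E\ge c\,K^{-s/(2s+1)}$. Both bounds already hold for one diagonal entry of $H$ and for two distributions with the same input law, and hence the same GGN.*

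The proof has three steps.

1. Along a level set of the output, the distance of an example from the kink is hidden. A pass reveals only two linear combinations of these distances.
2. We express a change of the distribution within distance $h$ of the kink as a change in the *variances* of nearly Gaussian mixture components. Its visibility is bounded by the total leverage that the measurements place on those examples.
3. The total leverage of all examples is at most $2K$, and adaptivity can direct only a fraction $O(h\log N)$ of it towards the kink. To learn that an example is near the kink, a scheme must first spend leverage on it.

**Remark (obliqueness).** Some such condition is needed for the single-entry statement. For $f=\mathrm{ReLU}(x_1)$, the outputs reveal the distance of every active example from the kink. The bias entry of $H$ can then be estimated from all $N$ examples without any pass.

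### 3.4 One-hot noise is optimal, and Rademacher noise is not

CNGC uses targets $\tilde y_i=y_i+\sqrt\beta\,\xi_i$, where the $\xi_i$ are independent with mean zero and variance $nA''(f_w(x_i))$. We keep this mean and covariance but drop independence:
$$
\boxed{\;\xi_i=\epsilon\,n\sqrt{A''(f_w(x_i))}\;\mathbf 1[i=I],\qquad I\sim\mathrm{Unif}\{1,\dots,n\},\quad\epsilon\sim\mathrm{Unif}\{\pm1\}.\;}\tag{4}
$$

**Theorem 3.3 (Upper bound).** *For every $s,R>0$, every batch size and every $K\ge2$, Algorithm 1 is a batchwise scheme with noise (4) and at most $K$ passes, and it has $\mathcal E\le CK^{-s/(2s+1)}$.*

Under the assumptions of Theorem 3.2, accuracy $\varepsilon$ therefore costs $\Theta(\varepsilon^{-2-1/s})$ batchwise passes at every batch size. For the GGN, CNGC needs only $O(\varepsilon^{-2})$.

Now consider the Rademacher noise $\xi_i=\epsilon_i\sqrt{nA''(f_w(x_i))}$ with independent signs. A *Rademacher scheme* sees the outputs, labels, signs, clean gradient and noisy gradient of each of $K$ batches. It may use any $\beta$ and any post-processing.

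**Proposition 3.4.** *Under the assumptions of Theorem 3.2, there is $c_*>0$ such that, for every $\nu>0$, every Rademacher scheme with $K\le e^{c_*n}$ satisfies*
$$
\mathcal E\ge c_\nu\min\{1,\;nK^{-1/\nu}\}.
$$

In particular, the risk stays bounded away from zero whenever $K$ is polynomial in $n$. Larger batches make this noise worse.

### 3.5 Weight perturbations use the whole batch

**Proposition 3.5.** *Let $s_1=\min\{s,1\}$. From $d+1$ clean gradients of one batch, taken at $w$ and at $d$ nearby parameters, one can estimate $H$ with expected error $O(n^{-s_1/(2s_1+1)})$, uniformly over $\mathcal P(s,R)$.*

For $s\le1$, Theorem 3.2 shows that target perturbations need $\Omega(n/\log^3n)$ passes to match this on the same batch. The obstacle is therefore specific to probing through the targets.

### 3.6 Algorithm description

Algorithm 1 adds a one-sided kernel estimate of (2) to the centred CNGC estimator. The kernel terms $\widehat\Gamma_F$, one for each flat piece $F$ of a kink, are defined in (15).

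> **Algorithm 1: one-hot noise with a kink correction.** For each of $\lfloor K/2\rfloor$ batches:
> 1. Draw $\xi$ from (4). Compute the clean gradient $g$ and the noisy gradient $\tilde g$.
> 2. Set $J=\epsilon\,(g-\tilde g)/\sqrt{\beta A''(f_w(x_I))}$. This equals $J_w(x_I)$.
> 3. Let $\delta$ be the first-layer bias part of $J$. If $\delta\ne0$, read $x_I$ from the first-layer weight part, which is $\delta x_I^\top$.
> 4. Form $A''(f_w(x_I))JJ^\top+\sum_F\widehat\Gamma_F(x_I,y_I)$, omitting the sum if $\delta=0$.
>
> Return the diagonal blocks of the average.

## 4 Conclusion and future work

Target noise can recover the population Hessian blocks of a ReLU network, but only at a nonparametric rate in the number of backward passes. Large batches and adaptive targets improve on isolating single examples by at most logarithmic factors. It would be interesting to find the dependence on the width, and the rates for smooth activations that approach the ReLU.

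**Limitations.** We do not know whether the factor $\log^3N$ in (3) can be removed. The constants depend on the network and are not tracked. Algorithm 1 is meant to establish the rate: it uses the weights and discloses individual inputs, so it is unsuitable where aggregation is meant to provide privacy.

## References

- E. Arias-Castro, E. Candès, M. Davenport (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory* 59.
- A. Botev, H. Ritter, D. Barber (2017). Practical Gauss–Newton optimisation for deep learning. *ICML*.
- R. Castro (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* 20.
- Y. Dauphin, A. Agarwala, H. Mobahi (2024). Neglected Hessian component explains mysteries in sharpness regularization. arXiv:2401.10809.
- J. Duersch, T. Catanach, A. Safonov, J. Wendt (2024). Curvature in the looking-glass. arXiv:2411.16914.
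- R. Farrell (1972). On the best obtainable asymptotic rates of convergence in estimation of a density function at a point. *Ann. Math. Statist.* 43.
- U. Girish, M. Sinha, A. Tal, K. Wu (2023). Fourier growth of communication protocols for XOR functions. *FOCS*.
- H. Hong, A. Mahajan, D. Nekipelov (2015). Extremum estimation and numerical derivatives. *J. Econometrics* 188.
- A. Jamshidi, K. Haitsiukevich, K. Puolamäki (2026a). Information hidden in gradients of regression with target noise. *AISTATS*; arXiv:2601.18546.
- A. Jamshidi, K. Haitsiukevich, A. Gionis, K. Puolamäki (2026b). Calibrated target noise recovers curvature from the gradients. *NeurIPS*.
- E. Kaufmann, O. Cappé, A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- J. Kim, D. Pollard (1990). Cube root asymptotics. *Ann. Statist.* 18.
- O. Linton, Y.-J. Whang (2002). Nonparametric estimation with aggregated data. *Econometric Theory* 18.
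- A. Meister (2007). Optimal convergence rates for density estimation from grouped data. *Statist. Probab. Lett.* 77.
- L. T. Phong, Y. Aono, T. Hayashi, L. Wang, S. Moriai (2018). Privacy-preserving deep learning via additively homomorphic encryption. *IEEE Trans. Inf. Forensics Secur.* 13.
- J. Powell (1991). Estimation of monotonic regression models under quantile restrictions. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics*.
- E. Price, D. Woodruff (2013). Lower bounds for adaptive sparse recovery. *SODA*.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.

## A Proofs

### A.1 Proof of Proposition 3.1

**Regularity is generic.** The function $z_k$ is its bias $b_k$ plus a piecewise affine function that does not involve $b_k$. For all but finitely many $b_k$, its zero set therefore meets a given finite union of polyhedra in a set of smaller dimension. Apply this unit by unit, in the order of the layers, to $\mathbb R^m$ and to the zero sets of the earlier units.

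**Cells.** The zero sets lie in finitely many hyperplanes. Cut $\mathcal X$ along all of them into convex polytopes, called *cells*. In the interior of a cell the activation pattern is constant, and every $z_k$ is affine and non-zero.

A facet shared by two cells is a *$k$-facet* if $z_k$ vanishes on it. No other pre-activation vanishes in its relative interior, since it would then vanish on the whole facet, contradicting regularity. Hence, across the two cells, $z_k$ and $\nabla_wz_k$ are affine, $\nabla_xz_k\neq0$, and $\gamma_k$ is constant. The $k$-facets cover $\{z_k=0\}$ in the interior of $\mathcal X$, up to a set of dimension $m-2$.

**Expansion.** Let $\bar g(w')$ be the expected back-propagated gradient, and let $t=\|w'-w\|$ be small. Pre-activations move by $O(t)$, uniformly on $\mathcal X$. In a cell, $|z_k|$ is at least a constant times the distance to the face on which it vanishes, and is bounded below if there is no such face. A unit can therefore switch only within $O(t)$ of such a face, a set of volume $O(t)$. Where no unit switches, the loss gradient changes by $\nabla_w^2\ell\,(w'-w)+O(t^2)$.

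Switches within $O(t)$ of a face of dimension at most $m-2$ contribute $O(t^2)$. Switches within $O(t)$ of $\partial\mathcal X$ contribute $O(t^{1+s_1})$, because $p=O(t^{s_1})$ there. The remaining switches lie on disjoint normal segments of length $O(t)$ through points $\bar x$ of the $k$-facets, on which only unit $k$ can switch. The feet $\bar x$ omit area $O(t)$ of each facet.

On such a segment, $z_k$ changes by $\nabla_wz_k(\bar x)^\top(w'-w)+O(t^2)$. The unit thus switches on over a signed length
$$
\nabla_wz_k(\bar x)^\top(w'-w)/\|\nabla_xz_k\|+O(t^2).
$$
Switching on adds $\gamma_k\nabla_wz_k(\bar x)+O(t)$ to $J$. The factor $A'(f)p-q$ is within $O(t^{s_1})$ of its value at $\bar x$. Integrating gives, uniformly over $\mathcal P(s,R)$,
$$
\bar g(w')-\bar g(w)=\big(\mathbb E\nabla_w^2\ell+\Gamma\big)(w'-w)+O(t^{1+s_1}).\tag{5}
$$

The function $\mathcal L$ is locally Lipschitz, and $\nabla\mathcal L=\bar g$ at every regular parameter, hence almost everywhere. Integrating (5) gives $H=\mathbb E\nabla_w^2\ell+\Gamma$. With the pattern fixed, $f_w$ is affine in each layer's parameters, so $(\mathbb E\nabla_w^2\ell)_{jj}=G_{jj}$. ∎

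### A.2 Reduction to linear measurements

**Coordinates.** Let $x_0$ be an oblique kink of unit $k$, and write $\gamma=\gamma_k(x_0)$. Put $z=z_k/\rho$ and $u_1=(f_0-f_0(x_0))/(\gamma\rho)$. Complete these to affine coordinates $(z,u)\in\mathbb R\times\mathbb R^{m-1}$ centred at $x_0$, all scaled by $1/\rho$. For small $\rho$, the box $[-4,4]^m$ lies inside $\mathcal X$ and no other pre-activation vanishes on it. On this box,
$$
f_w=f_w(x_0)+\gamma\rho\,(u_1+z_+),\qquad z_+=\max\{z,0\}.\tag{6}
$$
We write densities in these coordinates, which changes Hölder norms by constant factors.

Fix a smooth density $p_0$ supported in the box and equal to a constant $c_0>0$ on $[-3,3]^m$. Fix also a smooth density $\chi$ supported in $[-1,1]^{m-1}$.

**The distributions.** Let $\bar s=\lceil s\rceil$. We call smooth functions $\psi_0,\dots,\psi_{\bar s}$ on $[0,\infty)$ *profiles* if
$$
\psi_l(t)=t^l\ \text{ near }0,\qquad\psi_l=0\ \text{ on }[1,\infty),\qquad\textstyle\int\psi_l=0.
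$$
Constants may depend on a bound on their $C^{\bar s}$ norms. For $h\in(0,1]$, write $v=u+z_+e_1$ and $Z=|z|$, and define
$$
\varphi(z,u)=\begin{cases}\chi(v)\,\psi_0(Z/h),&z\le0,\\[2pt] \sum_{l=0}^{\bar s}\frac{(-h)^l}{l!}\,\partial_1^l\chi(v)\,\psi_l(Z/h),&z>0.\end{cases}
$$

Just to the left of $z=0$, we have $\varphi=\chi(u)$. Just to the right, $\varphi=\sum_l(-z)^l\partial_1^l\chi(u+ze_1)/l!$. This sum equals $\chi(u)$ at $z=0$, and its $z$-derivative telescopes to $(-z)^{\bar s}\partial_1^{\bar s+1}\chi(u+ze_1)/\bar s!$. Hence $\varphi\in C^{\bar s}$. Its derivatives of order $r\le\bar s$ are $O(h^{-r})$, so its $s$-Hölder norm is $O(h^{-s})$.

For $y\in\{0,1\}$, let $\mathcal D_\theta$ have joint density
$$
\tfrac12\big(p_0+\theta(2y-1)\varphi\big),\qquad0\le\theta\le c_2h^s.
$$
Then $p=p_0$ and $q=(p_0+\theta\varphi)/2$. The support of $\varphi$ lies in $[-2,2]^m$. For small $c_2$, we have $\theta|\varphi|\le c_0/2$ and $\mathcal D_\theta\in\mathcal P(s,R_0)$, where $R_0$ is determined by $p_0$.

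The losses satisfy $\mathcal L_\theta-\mathcal L_0=-\frac\theta2\int f\varphi$. Adding a small $t$ to the bias $b_k$ replaces $z_+$ by $(z+t/\rho)_+$ in (6). Differentiating twice gives
$$
H_{b_kb_k}(\mathcal D_\theta)-H_{b_kb_k}(\mathcal D_0)=-\frac{\theta\gamma}{2\rho}\int\varphi(0,u)\,du=-\frac{\theta\gamma}{2\rho}.\tag{7}
$$

**Side information.** Call an example *hidden* if $v\in[-1,1]^{m-1}$. Give the scheme $\omega_i=(\operatorname{sign}z_i,v_i,y_i)$ for every example, and include $Z_i$ in $\omega_i$ if the example is not hidden. By (6), this determines all outputs and labels. The shear $u\mapsto v$ preserves volume and $\int\psi_l=0$, so the law of $\omega=(\omega_i)$ does not depend on $\theta$.

Given $\omega$, the hidden $Z_i$ are independent. Their densities $p_i$ are affine in $\theta$, with normalising constants between $2c_0$ and $4\max p_0$. With $c_1=c_0/(8\max p_0)$, they satisfy
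$$
p_i\ge c_1\ \text{ on }(0,2),\qquad \dot p_i(t):=\partial_\theta p_i(t)=\sum_lc_{il}\,\psi_l(t/h),\qquad|c_{il}|\le C.\tag{8}
$$

On each side of the kink, $J_w$ is affine in $x$. Thus $J_w(x_i)$ is a function of $\omega_i$ plus $Z_i$ times one of two fixed vectors. By (1), a pass can be simulated by two linear measurements of the hidden vector $Z$, one for each side. The scheme therefore makes $2K$ adaptive measurements $\alpha_1^\top Z,\dots,\alpha_{2K}^\top Z$, padded with zeros if necessary. We extend it arbitrarily to transcripts that cannot occur.

A *test* $\phi$ is a function of the scheme's output with values in $[-1,1]$. Fixing $\omega$ and the scheme's random seed makes $\phi$ a function of $Z$. The derivative in $\theta$ of its conditional expectation is
$$
D=\sum_i\int\phi(t)\,\dot p_i(t_i)\prod_{j\ne i}p_j(t_j)\,dt.\tag{9}
$$

**Lemma A.1.** *If $\mathbb E|D|\le\Delta$ for every test and every $\theta\in[0,c_2h^s]$, then $\mathcal E\ge c\min\{h^s,1/\Delta\}$.*

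*Proof.* Take $\theta=\min\{c_2h^s,1/\Delta\}$. Then $|\mathbb E_\theta\phi-\mathbb E_0\phi|\le1$ for every test, so the two laws of the output are within $1/2$ in total variation. The two expected errors in $H_{b_kb_k}$ thus sum to at least half the absolute gap in (7). ∎

### A.3 Proof of Theorem 3.2

Let $K_*=K$ for batchwise schemes and $K_*=K\log^3N$ otherwise. We construct profiles for which, for all $\theta$, $\omega$ and seeds,
$$
|D|\le C\sqrt{K_*h}.\tag{10}
$$
Lemma A.1 with $h=K_*^{-1/(2s+1)}$ then proves the theorem.

**Step 1: a scale mixture.** Fix a smooth function $\eta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Let $\zeta$ have a smooth density $\kappa$ supported in $[-\frac12,\frac12]$, to be chosen later. Let $\kappa_\tau(t)=\tau^{-1}\kappa(t/\tau-1)$ be the density of $\tau(1+\zeta)$. Define
$$
\Phi_l(t)=\int_0^\infty\eta(\tau)\,\tau^{l+2}\kappa_\tau(t)\,d\tau=t^{l+2}\,\mathbb E\Big[\eta\Big(\frac t{1+\zeta}\Big)(1+\zeta)^{-l-3}\Big],
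$$
$$
\psi_l=\frac{\Phi_l''}{(l+1)(l+2)\,\mathbb E(1+\zeta)^{-l-3}}.
$$
The second formula for $\Phi_l$ shows that $\psi_l=t^l$ for $t\le1/8$, that $\psi_l=0$ for $t\ge3/4$, and that $\int\psi_l=0$. It also bounds the $C^{\bar s}$ norms *uniformly in $\kappa$*.

The first formula, rescaled by $h$ and substituted in (8), gives the first identity below. The second holds with some probability density $r_i$, because $\int_0^1\kappa_\tau\,d\tau\le2\cdot\mathbf 1_{(0,3/2]}$:
$$
\dot p_i=\int_0^hb_i(\tau)\,\tau^2\kappa_\tau''\,d\tau\quad(|b_i|\le C),\qquad p_i=\frac{c_1}2\int_0^1\kappa_\tau\,d\tau+\Big(1-\frac{c_1}2\Big)r_i.\tag{11}
$$

We may therefore generate $Z_i=\mu_i+\tau_i\zeta_i$, where $\zeta_i\sim\kappa$ is independent of a latent *tag* $(\mu_i,\tau_i)$. With probability $c_1/2$, the tag has $\mu_i=\tau_i\sim\mathrm{Unif}(0,1)$. Otherwise $\tau_i=0$ and $\mu_i\sim r_i$. Tags are used only in the analysis, and the scheme does not see them.

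Let $Q$ be diagonal with $Q_{ii}=2b_i(\tau_i)\mathbf 1[0<\tau_i\le h]/c_1$. Then (9) becomes
$$
D=\mathbb E\Big[\phi\sum_iQ_{ii}\,\frac{\kappa''}{\kappa}(\zeta_i)\Big].\tag{12}
$$

**Step 2: leverage.** Let $\Pi$ be the orthogonal projection onto the span of the vectors $\operatorname{diag}(\tau)\alpha_t$. We call $\Pi_{ii}$ the *leverage* of example $i$. We have $\sum_i\Pi_{ii}\le2K$.

The cost of imitating a unit shift of $Z_i$ with the other examples, over the first $t$ measurements, is
$$
\lambda_i(t)=\min\Big\{\|\delta\|^2:\ \sum_{j\ne i}\alpha_{rj}\tau_j\delta_j=\alpha_{ri}\ \text{ for all }r\le t\Big\}\in[0,\infty].
$$
It is non-decreasing in $t$. Given the measurement vectors, it does not involve the tag of $i$. Write $\lambda_i=\lambda_i(2K)$.

For $\tau_i>0$, the vectors of $\ker\Pi$ with $i$th entry $1$ are exactly those whose other entries are $-\tau_i\delta$ for a feasible $\delta$. Since $1-\Pi_{ii}$ is the largest squared $i$th entry of a unit vector in $\ker\Pi$,
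$$
\Pi_{ii}=\frac{\tau_i^2\lambda_i}{1+\tau_i^2\lambda_i},\tag{13}
$$
where the right side is read as $1$ if $\lambda_i=\infty$.

**Step 3: batchwise schemes.** Take $\kappa(t)\propto\exp(-1/(1-4t^2))$ on $(-\frac12,\frac12)$, and let $P(\zeta)=\prod_i\kappa(\zeta_i)$. For $r\ge1$, the ratio $\kappa^{(r)}/\kappa$ has mean zero and finite variance under $\kappa$. Hence the ratios $\partial^{\mathbf j}P/P$ are orthogonal for multi-indices $\mathbf j$ with different supports. At most $2^r$ multi-indices of order $r$ share a support, so
$$
\mathbb E\Big(\sum_{|\mathbf j|=r}a_{\mathbf j}\,\partial^{\mathbf j}P/P\Big)^2\le C_r\sum_{|\mathbf j|=r}a_{\mathbf j}^2.\tag{14}
$$

Condition on all tags and on the answers before batch $B$. Let $Q_B$ and $\Pi_B$ be the restrictions of $Q$ and $\Pi$ to this batch. Both are now fixed, and the answers of the batch are equivalent to $\Pi_B\zeta$. Its part of the sum in (12) is $\operatorname{tr}(Q_B\nabla^2P)/P$. Let $M_B$ be the conditional expectation of this part given these answers.

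A derivative along $\ker\Pi_B$ of a smooth compactly supported function integrates to zero against any bounded function of $\Pi_B\zeta$. So we may replace $Q_B$ by $\Pi_BQ_B\Pi_B$ when computing $M_B$. By Jensen's inequality and (14), $M_B$ has conditional second moment at most
$$
C\|\Pi_BQ_B\Pi_B\|_F^2\le C\operatorname{tr}(Q_B^2\Pi_B).
$$

Later measurements depend on the $\zeta_i$ of batch $B$ only through its answers, so $D=\mathbb E[\phi\sum_BM_B]$. The $M_B$ are martingale differences. Therefore
$$
D^2\le C\,\mathbb E\operatorname{tr}(Q^2\Pi)\le C\sum_i\mathbb E\big[\Pi_{ii}\mathbf 1[0<\tau_i\le h]\big].
$$

For a batchwise scheme, $\lambda_i$ depends only on the measurement vectors and the other tags of its own batch. It is thus independent of $\tau_i$. The right side of (13) is non-decreasing in $\tau_i$, so the $i$th summand is at most $h\,\mathbb E\Pi_{ii}$. Hence $D^2\le CKh$, which is (10).

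**Step 4: adaptive schemes.** Let $\kappa_0$ be the $\mathcal N(0,\sigma^2)$ density with $\sigma^{-2}=96\log N$, and take $\kappa\propto\eta\kappa_0$. Gaussian tail bounds give
$$
\|\kappa-\kappa_0\|_1+\|\kappa''-\kappa_0''\|_1\le C\sigma^{-4}e^{-1/(32\sigma^2)}\le CN^{-2}.
$$

Replace $\kappa$ by $\kappa_0$ in (11), keeping $b_i$ and $r_i$. Each $p_j$ moves by at most $CN^{-2}$ in $L^1$, and each $\dot p_i$ by at most $ChN^{-2}$. Since $\|\dot p_i\|_1\le Ch$ by (8), the sum (9) changes by at most $Ch$. It therefore suffices to prove (10) in the model where $\zeta=\sigma U$ and $U$ is standard Gaussian. There (12) reads
$$
D=\sigma^{-2}\,\mathbb E\big[\phi\,(U^\top QU-\operatorname{tr}Q)\big].
$$

We need two lemmas in this model. The first bounds the information in terms of leverage.

**Lemma A.2.** $\big(\mathbb E[\phi\,(U^\top QU-\operatorname{tr}Q)]\big)^2\le6\,\mathbb E\operatorname{tr}(Q^2\Pi)$.

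*Proof.* Condition on the tags. Apply Gram–Schmidt to the vectors $\operatorname{diag}(\tau)\alpha_t$. This gives orthogonal vectors $\hat\alpha_t$ of norm one or zero, each determined by the earlier answers. Let $\Pi_t$ project onto the first $t$ of them, and put $\bar U_t=\Pi_tU$.

By induction, the law of $U$ given the first $t$ answers is $\mathcal N(\bar U_t,I-\Pi_t)$. The conditional expectation of $U^\top QU-\operatorname{tr}Q$ is thus the martingale $M_t=\bar U_t^\top Q\bar U_t-\operatorname{tr}(Q\Pi_t)$. Its increments are
$$
M_t-M_{t-1}=2Y_t\,\hat\alpha_t^\top Q\bar U_{t-1}+(Y_t^2-1)\,\hat\alpha_t^\top Q\hat\alpha_t,
$$
where $Y_t=\hat\alpha_t^\top U$ is conditionally standard normal when $\hat\alpha_t\ne0$. Hence
$$
\mathbb EM_{2K}^2=4\sum_t\mathbb E(\hat\alpha_t^\top Q\bar U_{t-1})^2+2\sum_t\mathbb E(\hat\alpha_t^\top Q\hat\alpha_t)^2.
$$

The second sum is at most $\sum_t\mathbb E\|Q\hat\alpha_t\|^2=\mathbb E\operatorname{tr}(Q^2\Pi)$. In the first, $\hat\alpha_t^\top Q\bar U_{t-1}$ is the conditional expectation of $\hat\alpha_t^\top Q\bar U_{2K}$ given $t-1$ answers. By the inequalities of Jensen and Bessel, the first sum is at most $\mathbb E\|Q\bar U_{2K}\|^2$. This also equals $\mathbb E\operatorname{tr}(Q^2\Pi)$, because $Q\bar U_t$ is a martingale with increments $Y_tQ\hat\alpha_t$.

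Finally, $\phi$ is a function of the answers with $|\phi|\le1$. Averaging over the tags and applying Cauchy–Schwarz finishes the proof. ∎

The second lemma shows that leverage cannot be steered towards the kink.

**Lemma A.3.** $\mathbb E\big[\Pi_{ii}\mathbf 1[0<\tau_i\le h]\big]\le140\,\sigma^{-2}h\,\mathbb E\Pi_{ii}$.

*Proof.* Condition on all tags except that of $i$. Let $\mathbb P_a$ be the law of the answers when $Z_i=a$, and put $X=\min\{1,\lambda_i\}$.

Let $T$ be the last $t\in\{0,\dots,2K\}$ with $\lambda_i(t)\le1$. This is a stopping time, since $\lambda_i(t+1)$ is determined by the first $t$ answers. If $T<2K$, then $X=1$. So $X$ is a function of the first $T$ answers, and $\lambda_i(T)\le X$.

Apply Gram–Schmidt to the vectors $\alpha_t'=(\alpha_{tj}\tau_j)_{j\ne i}$, obtaining $\hat\alpha_t'$. Let $t\le T$, and let $\delta$ be feasible for $\lambda_i(t)$. Up to known constants, the first $t$ answers are
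$$
\alpha_r'^\top(\zeta_{-i}+a\delta),\qquad r\le t.
$$
The numbers $\vartheta_r=\hat\alpha_r'^\top\delta$ are the same for every feasible $\delta$, and $\vartheta_r$ is determined by the first $r-1$ answers. The solution of least norm is $\sum_{r\le t}\vartheta_r\hat\alpha_r'$, so $\lambda_i(t)=\sum_{r\le t}\vartheta_r^2$.

If $\hat\alpha_t'=0$, answer $t$ is determined by the earlier answers. Otherwise it is equivalent, given them, to a draw from $\mathcal N(a\vartheta_t,\sigma^2)$. In both cases the correspondence does not involve $a$. For the laws stopped at $T$, the chain rule gives
$$
\mathrm{KL}(\mathbb P^T_{a'}\,\|\,\mathbb P^T_a)=\frac{(a-a')^2}{2\sigma^2}\,\mathbb E_{a'}\lambda_i(T)\le\frac{(a-a')^2}{2\sigma^2}\,\mathbb E_{a'}X.
$$
Since $0\le X\le1$ and the squared Hellinger distance is at most the divergence,
$$
\mathbb E_aX\le2\,\mathbb E_{a'}X+2\int\Big(\sqrt{d\mathbb P_a^T}-\sqrt{d\mathbb P_{a'}^T}\Big)^2\le\Big(2+\frac{(a-a')^2}{\sigma^2}\Big)\mathbb E_{a'}X.
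$$

Put $X_*=\inf_{a'\in[0,2]}\mathbb E_{a'}X$. Given $\tau_i=\tau\in(0,1)$, we have $Z_i\sim\mathcal N(\tau,\sigma^2\tau^2)$, so $\mathbb E(Z_i-a')^2\le5$ for $a'\in[0,2]$. Also $\Pi_{ii}\le X$ by (13). Hence
$$
\mathbb E[\Pi_{ii}\mid\tau_i=\tau]\le7\sigma^{-2}X_*.
$$

Given $\tau_i=\tau'\in[\frac12,1)$, we have $Z_i\in[0,2]$ with probability at least $1/2$, and $\Pi_{ii}\ge X/5$ by (13). Hence
$$
\mathbb E[\Pi_{ii}\mid\tau_i=\tau']\ge X_*/10.
$$
Integrate the first bound over $\tau\in(0,h)$ and the second over $\tau'\in(\frac12,1)$. Comparing the two and averaging over the other tags proves the lemma. ∎

The two lemmas give
$$
D^2\le C\sigma^{-4}\cdot\sigma^{-2}h\sum_i\mathbb E\Pi_{ii}\le CKh\log^3N.
$$
This is (10), and Theorem 3.2 follows. ∎

### A.4 Proof of Theorem 3.3

Let $F$ be a $k$-facet with $\gamma_k\ne0$. Only such facets contribute to (2). Across $F$, the gradient $\nabla_xf_w$ jumps by $\gamma_k\nabla_xz_k\ne0$, so it is non-zero in at least one adjacent cell. Fix such a cell and an interior point $o_F$ of it, at distance $\rho_F$ from the hyperplane of $F$.

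We have $\nabla_xf_w=W_1^\top\delta$, where $W_1$ is the first weight matrix and $\delta$ is as in Algorithm 1. So the algorithm recovers every selected input that lies in the interior of this cell.

Parametrise the cone over $F$ by $x=(1-t)\bar x+to_F$, with $\bar x\in F$ and $0<t<1$. The cone lies in the cell, and $dx=\rho_F(1-t)^{m-1}dS(\bar x)\,dt$.

Let $L$ be a polynomial with $\int_0^1t^lL(t)\,dt=\mathbf 1[l=0]$ for all integers $0\le l<s$, and put $h=\frac12K^{-1/(2s+1)}$. For $x$ in the cone with $t<h$, define
$$
\widehat\Gamma_F(x,y)=\big(A'(f_w(\bar x))-y\big)\,\Omega_k(\bar x)\,\frac{L(t/h)}{h\,\rho_F(1-t)^{m-1}},\tag{15}
$$
and set $\widehat\Gamma_F=0$ elsewhere. With $x_t=\bar x+ht(o_F-\bar x)$, its expectation is
$$
\int_F\Omega_k(\bar x)\int_0^1L(t)\big[A'(f_w(\bar x))\,p(x_t)-q(x_t)\big]\,dt\,dS(\bar x).
$$
By Taylor's theorem, this is within $O(h^s)$ of the contribution of $F$ to (2).

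The term (15) is $O(1/h)$, and it is non-zero with probability $O(h)$. The term $A''JJ^\top$ is bounded and has mean $G$. The selected examples are i.i.d., and there are finitely many facets. Hence
$$
\mathcal E\le C\big(h^s+(Kh)^{-1/2}\big)\le CK^{-s/(2s+1)}.\qquad∎
$$

### A.5 Proof of Proposition 3.4

Add the signs $\epsilon_i$ to the side information. Fix an integer $r\ge\max\{s\nu,2\nu+2\}$ and use the profiles
$$
\psi_l=\frac{l!}{(l+r)!}\,\frac{d^r}{dt^r}\big(t^{l+r}\eta(t)\big).
$$
Then $\dot p_i$ is bounded by $C_r$, is supported in $[0,h]$, and is orthogonal to all polynomials of degree below $r$. The mixture for $p_i$ in (11) used only $p_i\ge c_1$, so we keep it, with the kernel $\kappa$ of Step 3. Given $\omega$, the measurement vectors are fixed.

Condition on the tags other than that of $i$, and let $\bar\phi(a)=\mathbb E[\phi\mid Z_i=a]$. Suppose that $\lambda_i<\infty$, with minimiser $\delta$. Shifting $Z_i$ by $a$ has the same effect on the answers as shifting $\zeta_{-i}$ by $a\delta$. By (14),
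$$
|\bar\phi^{(r)}|\le\|\partial_\delta^rP\|_1\le C_r\lambda_i^{r/2}.
$$
Taylor's theorem now gives $|\int\bar\phi\,\dot p_i|\le C_r\min\{1,h^{r+1}\lambda_i^{r/2}\}$.

The clean and noisy gradients are equivalent to two sums in which example $j$ has the weights
$$
\mathbf w_j=\Big(A'(f_w(x_j))-y_j,\ \epsilon_j\sqrt{A''(f_w(x_j))}\Big)^\top.
$$
Let $\Sigma_i=\sum_j\tau_j^2\mathbf w_j\mathbf w_j^\top$, summed over the other hidden examples in the same batch and on the same side of the kink. When $\Sigma_i$ is invertible, $\lambda_i=\mathbf w_i^\top\Sigma_i^{-1}\mathbf w_i$.

Given only $\omega_i$, the matrix $\Sigma_i$ is a sum of $n-1$ bounded i.i.d. terms, counting excluded examples as zero. Their mean is diagonal because of the signs. It is at least $cI$, because the labels are uniform on $\{0,1\}$ given the side and $v$, and because $A''>0$. By Hoeffding's inequality, $\lambda_i\le C/n$ except with probability $Ce^{-2c_*n}$, for some $c_*>0$ that does not depend on $r$. Summing over the $Kn$ examples gives
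$$
\mathbb E|D|\le C_rKn\big(h^{r+1}n^{-r/2}+e^{-2c_*n}\big).
$$

Choose $h^s=\min\{1,nK^{-1/\nu}\}$, so that $Kh^{s\nu}\le n^\nu$. By the choice of $r$ and the assumption $K\le e^{c_*n}$, we get $\mathbb E|D|\le C_r$. Lemma A.1 gives $\mathcal E\ge c_\nu h^s$. ∎

### A.6 Proof of Proposition 3.5

Let $g$ be the clean batch gradient, and estimate column $l$ of $H$ by $(g(w+te_l)-g(w))/t$. By (5), the bias is $O(t^{s_1})$.

For one example, the difference quotient is $O(1)$ unless a unit switches. A switch has probability $O(t)$, and the quotient is then $O(1/t)$. The variance of the batch average is therefore $O(1/(nt))$. Taking $t=c\,n^{-1/(2s_1+1)}$ proves the claim. ∎
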